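# U-Calibration from Censored Outcomes: Forecasting for an Unknown Agent Who Controls the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study forecasting for an agent whose utility is unknown and whose action determines how much of the outcome is observed. The agent best responds to each forecast and never explores. For any fixed number $K$ of outcomes and any $\varepsilon>0$, we give one forecaster that guarantees regret $O(T^{1/2+\varepsilon})$, on every outcome sequence, to every agent whose payoff is determined by what is observed. The exponent $1/2$ cannot be improved even when the agent is known. The forecaster pays for its experiments with a surplus over the best fixed action, although it can observe neither the cost nor the surplus.

The dependence on $K$ is necessarily exponential, because regret can remain linear for $2^{\Omega(K)}$ rounds. This barrier disappears if forecasts may contain negative probabilities. Regret $O(K\sqrt T\log^2T)$ is then achievable, which is optimal up to the logarithms even among learners who know the agent.

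## 1 Introduction

A bakery decides each morning how many loaves to bake by consulting a demand forecast. If loaves remain at closing time, the day's demand is known. If the shelves are empty by noon, all anyone learns is that demand reached supply. The forecaster does not know the bakery's margins and cannot ask the baker to experiment, so a forecast that is too low may never be contradicted. Can the forecaster still promise nearly the profit of the best fixed quantity in hindsight, whatever the sequence of demands?

When the outcome is revealed after every round, Kleinberg, Paes Leme, Schneider and Teng (2023) showed that such a promise is possible. Their *U-calibrated* forecasts give every best-responding agent $O(\sqrt T)$ regret. One party can therefore do all the learning, while the others simply optimize.

Many decisions, however, censor their own outcomes. Repayment is seen only for approved loans, and a posted price reveals only whether the buyer's value was above it. Someone must then explore. This appears to defeat the division of labor, since the forecaster does not know which outcomes are good, which forecasts trigger informative actions, or what those actions cost.

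We show that the division of labor survives, and we identify its price.

1. **The square-root exponent survives censoring.** For fixed $K$, one forecaster gives regret $O(T^{1/2+\varepsilon})$ to every agent whose payoff is a function of the observed data (Theorem 3). It issues ordinary probability vectors and never sees a payoff.

2. **The number of outcomes has an exponential cost.** Every forecaster that issues probability vectors leaves some agent with linear regret for $2^{\Omega(K)}$ rounds (Theorem 2). This holds even if each action is a bet on a single event. Without censoring, $O(K)$ rounds suffice for any fixed average regret.

3. **Negative probabilities remove that cost.** If the entries of a forecast need only sum to one, regret $O(K\sqrt T\log^2T)$ is achievable (Theorem 9). Even a learner who knows the utilities and chooses the actions directly suffers $\Omega(K\sqrt T)$ (Theorem 1).

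As in the multiclass result of Kleinberg et al., the guarantees hold for each agent separately. We do not bound the expectation of a supremum over agents.

### 1.1 Related Work

Kleinberg et al. (2023) obtained expected regret $O(K\sqrt T)$ by announcing perturbed empirical frequencies, following Kalai and Vempala (2005). Luo, Senapati and Sharan (2024) found the optimal rate $\Theta(\sqrt{KT})$. Frongillo et al. (2026) and Dewasurendra (2026) obtain better rates for smooth losses simultaneously, and Roth and Shi (2024) and Hu and Wu (2024) treat swap regret. All of these forecasters observe the outcome.

The closest work on missing outcomes is that of Farina and Perdomo (2026). They study online multicalibration when the outcome is revealed or withheld according to the prediction. We know of no earlier regret guarantee for an unknown agent who censors an adversarial outcome sequence. Incentivized exploration (Kremer, Mansour and Perry, 2014) also steers myopic agents through information, but it assumes known utilities and a common prior.

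For a known agent our problem is a linear bandit, where regret $\tilde O(K\sqrt T)$ is achievable (Bubeck, Cesa-Bianchi and Kakade, 2012). Linear bandits can also be solved with an optimization oracle (Awerbuch and Kleinberg, 2004; Ito et al., 2019), and Wei (2026) obtains $\sqrt T$ regret for follow-the-perturbed-leader on general action sets. A best-responding agent is a much weaker oracle. Every call is played, no utility vector is returned, and only probability vectors are accepted as queries.

We borrow several ideas. Exploring through a small spanning set of actions comes from Awerbuch and Kleinberg. Using negative regret to offset other errors appears in Bubeck, Lee and Eldan (2017) and Agarwal et al. (2017). Section 5 uses the Gaussian smoothing calculus of Abernethy et al. (2014), and an extension beyond the feasible set in the spirit of Cutkosky and Orabona (2018).

## 2 Model and Preliminaries

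### 2.1 Forecasters, agents and feedback

We identify the $K$ outcomes with the unit vectors of $\mathbb R^K$. An adversary fixes outcomes $x_1,\dots,x_T$ in advance. The forecaster knows only $K$ and $T$.

A *feedback map* assigns to each forecast $p$ a partition $\Pi(p)$ of the outcomes into cells. In round $t$ the forecaster announces $p_t\in\Delta_K$. It is then told $\Pi(p_t)$ and the cell containing $x_t$. For a bakery that bakes $q$ loaves, the cells are $\{0\},\dots,\{q-1\}$ and $\{q,q+1,\dots\}$.

An *agent* has a set of actions with utility vectors $u_a\in[-1,1]^K$. It answers $p$ with a fixed action maximizing $\langle u_a,p\rangle$, whose utility vector we denote by $u(p)$. All maps are assumed measurable. Let $u^*$ be the response to the base rate $\frac1T\sum_tx_t$, so that $u^*$ is a best fixed action. The agent's regret is

$$\mathsf{AgentReg}=\sum_{t=1}^T\langle u^*-u(p_t),x_t\rangle .$$

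The agent is *compatible* with $\Pi$ if, for every $p$, the vector $u(p)$ is constant on each cell of $\Pi(p)$. In words, the realized payoff depends only on what was observed. Equivalently, the proper scoring rule $-\langle u(p),x\rangle$ can be evaluated on the censored data.

If every cell is a singleton, all agents are compatible and we recover the model of Kleinberg et al. If many agents act on one public forecast, $\Pi$ can be the common refinement of what they reveal.

We write

$$h(z)=\sup_a\langle u_a,z\rangle,\qquad f(z)=h(z)-\langle u^*,z\rangle .$$

The function $f$ is nonnegative, sublinear, and $2$-Lipschitz in $\ell_1$. Every action satisfies $\langle u_a-u^*,z\rangle\le f(z)$.

### 2.2 Concentration

We use two standard inequalities.

**Freedman (1975).** Suppose martingale differences are bounded by $b$ and have total conditional variance at most $v$. Then their sum is $O(\sqrt{v\log T}+b\log T)$ in absolute value, except with probability $T^{-4}$.

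**Matrix Chernoff (Tropp, 2012, Theorem 1.1).** Suppose independent $K\times K$ matrices satisfy $0\preceq Y_i\preceq I$ and $\mathbb E\sum_iY_i=kI$. Then $\sum_iY_i\succeq(k/2)I$, except with probability $Ke^{-k/8}$.

## 3 Barriers to censored U-calibration

Both constructions use outcomes $(i,b)\in[k]\times\{\pm1\}$ and a uniformly random $\omega\in\{\pm1\}^k$. Each action reveals only whether one event occurred. Averaging over the randomness then yields a fixed bad instance.

### 3.1 A known agent

The first bound follows the pattern of Dani, Hayes and Kakade (2007).

**Theorem 1.** *Let $k=\lfloor K/2\rfloor\ge1$ and $T\ge K^2$. There is a compatible agent for which every learner, even one choosing actions directly, has expected regret at least $k\sqrt T/16$ on some sequence.*

*Proof.* Action $s\in\{\pm1\}^k$ pays $1$ on the event $\{(i,s_i):i\in[k]\}$ and $0$ otherwise. Draw outcomes independently with probabilities $(1+\gamma b\omega_i)/(2k)$, where $\gamma=k/(4\sqrt T)$. Each coordinate with $s_i\ne\omega_i$ costs $\gamma/k$ per round.

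Success probabilities lie in $[1/4,3/4]$, and flipping $\omega_i$ changes them by $\gamma/k$. The two transcripts therefore have relative entropy at most $16T\gamma^2/(3k^2)=1/3$. By Pinsker's inequality their total variation distance is below $1/2$. Each coordinate is thus wrong with probability at least $1/4$ in each round, and the regret is at least $\gamma T/4$. ∎

### 3.2 An unknown agent

An unknown agent can hide an informative action from almost all probability forecasts.

**Theorem 2.** *Let $K$ be even. For every forecaster issuing probability vectors, there are a feedback map, a compatible agent and an outcome sequence with expected regret at least $T_0/6$, where $T_0=\min\{T,\lfloor e^{K/16}/2\rfloor\}$.*

*Proof.* Let $k=K/2$. For each $I\subseteq[k]$ there is a safe action with utility $\mathbf 1[i\in I]-|I|/k$, which reveals whether $i\in I$. One risky action has utility $\frac23(b\omega_i-\frac12)$ and reveals $b\omega_i$. Ties among safe actions are broken independently of $\omega$.

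The outcome is $(i_t,\omega_{i_t})$, with the $i_t$ independent and uniform. Safe actions earn $0$ in expectation, and the risky action earns $1/3$.

Given a forecast $p$, put $m_i=p(i,1)+p(i,-1)$ and $d_i=p(i,1)-p(i,-1)$. The best safe action has forecast value $D=\sum_i(m_i-1/k)_+$. The risky action is therefore a best response only if $\sum_i\omega_id_i\ge\frac12+D$.

Let $d_i'$ be $d_i$ clipped to $[-1/k,1/k]$. Nonnegativity of $p$ gives $|d_i|\le m_i$, so $\sum_i|d_i-d_i'|\le D$. Hence the risky action requires $\sum_i\omega_id_i'\ge\frac12$. For fixed $p$, Hoeffding's inequality bounds the probability of this by $e^{-k/8}$.

Now consider the interaction with the risky action deleted. Its forecasts are independent of $\omega$, and it agrees with the real interaction until the risky action is first a best response. With probability at least $1/2$, this does not happen within $T_0$ rounds. Each safe round costs $1/3$ in expectation. ∎

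In particular, no bound of the form $\mathrm{poly}(K)\,T^{1-c}$ is possible.

## 4 An algorithm for censored U-calibration

**Theorem 3.** *For every $K$ and $\varepsilon>0$ there is a forecaster issuing probability vectors with the following property. For every feedback map, compatible agent and outcome sequence, with probability at least $1-1/T$,*

$$\mathsf{AgentReg}\le C_{K,\varepsilon}\,T^{1/2+\varepsilon}.$$

### 4.1 Paying for exploration

Call a replayed forecast a *probe*. Using a probe on a fraction $w$ of the rounds estimates the counts of its cells to within about $\sqrt{T/w}$. If each such round has constant cost, the total $wT+\sqrt{T/w}$ is at least of order $T^{2/3}$. We need probes that are nearly free, and we must recognize them without seeing utilities.

Cut time into epochs with outcome sums $M_1,M_2,\dots$. A procedure that matches the best action in each epoch separately beats $u^*$ by the *surplus* $g=\sum_ef(M_e)$.

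Now suppose an action is a best response to $\sum_e\kappa_eM_e$, with coefficients in $[\eta,1]$. It is no worse than $u^*$ on this combination, and it leads $u^*$ by at most $f(M_e)$ on each $M_e$. It therefore trails by at most $g/\eta$ on each $M_e$. So the surplus pays for replaying this action as long as new data stay in the ellipsoid spanned by the old. The data can leave that ellipsoid only $O(\log T)$ times.

Earning the surplus is an instance of the original problem. We assign it to a less accurate copy of the forecaster, which receives so few rounds that its errors are harmless. That copy relies on a still less accurate one, and so on.

### 4.2 The forecaster

Fix an integer $m\ge1$ and set

$$\rho=T^{1/(2m+7)},\quad E_j=\frac T{\rho^j},\quad w_j=\frac T{E_j^2},\quad W_i=\tfrac12\rho^{2(i-m)},\quad \lambda=\log^2T,\quad R=E_m .$$

We will prove regret $\tilde O(R)$. This suffices, since $R=T^{(m+7)/(2m+7)}$ and $m$ is arbitrary. In this section constants depend on $K$ and $m$, the notation $\tilde O$ also hides powers of $\log T$, and $T$ is sufficiently large. Announcing $\theta\ge0$ means announcing $\theta/\|\theta\|_1$, or the uniform distribution if $\theta=0$.

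Time is divided into *blocks* of $\lceil\sqrt T\rceil$ ordinary rounds, each followed by $O(1)$ check rounds. The check rounds and a final incomplete block cost $O(\sqrt T)$ in total. All sums of outcomes below run over ordinary rounds.

The forecaster consists of *tiers* $1,\dots,m$. Tier $i$ groups blocks into *epochs* and keeps two kinds of lists. These are initially empty and are constant during an epoch.

**Probes.** For each *level* $j\in[i]$, the tier keeps at most $K$ earlier forecasts. Let $V_j$ be the span of the indicator vectors of their cells. The rules will ensure

$$\mathbb R^K=V_0\supseteq V_1\supseteq\dots\supseteq V_i .$$

Let $P_j$ be the orthogonal projection onto $V_j$, and define

$$\|z\|_V=\max_{0\le j\le i}\|P_jz\|_2/E_j .$$

A forecast $\theta$ is *$V_j$-visible* if the indicators of all cells of $\Pi(\theta)$ lie in $V_j$. Compatibility then gives $u(\theta)\in V_j$.

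**Landmarks.** For each possible chain $(V_1,\dots,V_p)$ with $0\le p<i$, the tier keeps a list of earlier epochs. There are $O(1)$ such chains. Write $\mathcal L_p$ for the list belonging to the first $p$ spaces of the current chain.

Let $M$ be the sum of outcomes so far in the current epoch, and let $M_e$ be the sum for epoch $e$. The tier aims its forecasts at

$$X=B+M,\qquad B=\sum_{p<i}\eta_p\sum_{e\in\mathcal L_p}M_e,\qquad \eta_p=\rho^{-3}\frac{E_i}{E_p}. \tag{1}$$

These vectors are unobserved and must be estimated. Each level-$j$ probe will be played with probability $w_j$. Choose a basis $\mathbf 1_{C_1},\mathbf 1_{C_2},\dots$ of $V_j$ from the cells of these probes, and attach each $C_s$ to one probe that reveals it. Let $d_1,d_2,\dots\in V_j$ be the dual basis. There are finitely many possible bases, so $\|d_s\|_2=O(1)$. Put

$$\hat x^j_t=\frac1{w_j}\sum_s \mathbf 1[\text{the slot of the probe of }C_s\text{ is drawn}]\;\langle\mathbf 1_{C_s},x_t\rangle\, d_s .$$

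This has conditional mean $P_jx_t$. With $P_{i+1}=0$, define $\hat M=\sum_t\sum_{j=1}^i(P_j-P_{j+1})\hat x_t^j$, where $t$ runs over the epoch so far. Define $\hat X$ by putting hats on $M$ and the $M_e$ in (1).

**Algorithm 1: ForecastSurplus.**

*In each ordinary round*, draw one slot independently.

- For $1\le j\le i\le m$ and $r\in[K]$, the probe slot $(i,j,r)$ of tier $i$ has probability $w_j$.
- The lead slot of tier $i<m$ has probability $W_i$.
- The lead slot of tier $m$ has the remaining probability.

If slot $(i,j,r)$ is drawn and tier $i$ has an $r$-th probe of level $j$, announce that probe. Otherwise the tier $i$ owning the slot *leads*. It takes a fresh $Z$ uniform on $[\lambda E_i,2\lambda E_i]^K$ and announces the shortest $\theta$ satisfying

$$\theta\ge0,\qquad P_i\theta=P_i(\hat X+Z),\qquad\|\theta-\hat X\|_V\le4K\lambda. \tag{2}$$

If there is no solution, it announces the uniform distribution.

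*At the end of each block*, each tier $i$ uses check rounds to announce all $O(1)$ vertices of the polytope

$$U=\{\theta\ge0:\ \|P_j(\theta-\hat X)\|_\infty\le\lambda E_j\ \text{ for }0\le j\le i\}.$$

It then applies the first rule that fits.

1. **Exit.** Suppose some $p<i$ has $\hat M^\top A_p^{-1}\hat M>1$, where $A_p=I+\sum_{e\in\mathcal L_p}\hat M_e\hat M_e^\top$. Append the current epoch to one such list $\mathcal L_p$, and discard all probes of the tier.

2. **Discovery.** Suppose some vertex, or some leading forecast of this tier in this block, is not $V_i$-visible. Take the smallest $j$ for which one of these forecasts is not $V_j$-visible. Add that forecast as a level-$j$ probe, and discard the tier's probes of levels above $j$.

3. Otherwise the block is *quiet*, and the epoch continues.

After an exit or a discovery, tier $i$ begins a new epoch, and all lower tiers restart with empty lists. A *run* of a tier is the period between two of its restarts. Tier $m$ has a single run.

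A discovered probe is $V_{j-1}$-visible and increases $\dim V_j$. Thus the spaces remain nested, and no level holds more than $K$ probes. For large $T$, the probability $\omega$ that tier $i$ leads lies in $[W_i,2W_i]$. It is constant during an epoch.

### 4.3 Analysis

For a tier $i$ and its current space $V_i$, define

$$H(z)=\sup\{\langle u_a,z\rangle:u_a\in V_i\},\qquad \Phi(z)=\mathbb E_Z\,H(z+Z).$$

Take $H=0$ if no such action exists. Both functions are convex and depend only on $P_iz$. For the analysis, draw $Z_t$ in every round, whether or not the tier leads.

By Freedman's inequality and a union bound, the following hold with probability at least $1-1/T$. They hold for all intervals of ordinary rounds, all tiers $i$, and all slots $\chi$, where $q_\chi$ denotes the probability of $\chi$:

$$\Big\|\sum_t\big(\mathbf 1[\chi\text{ drawn}]-q_\chi\big)x_t\Big\|_1=O\big(\sqrt{q_\chi T}\log T\big), \tag{3}$$

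$$\Big|\sum_t\big\langle\mathbf 1[i\text{ leads}]\,\nabla H(\hat X_t+Z_t)-\omega\nabla\Phi(\hat X_t),\,x_t\big\rangle\Big|=\tilde O(\sqrt T), \tag{4}$$

$$\Big|\sum_t\langle\nabla\Phi(\hat X_t),\hat x^i_t-x_t\rangle\Big|=\tilde O(E_i). \tag{5}$$

Here $H$, $\Phi$, $\omega$ and $\hat X_t$ take their values at the start of round $t$. The terms of (5) are centered because $\nabla\Phi\in V_i$. Their size and conditional variance are $O(1/w_i)$, and $1/w_i\le E_i$. We assume (3)–(5) from now on.

**Lemma 4.** *Each run of tier $i$ has $O(\log T)$ landmarks and $O(\log T)$ epochs. At all times $\|\hat X-X\|_V\le\lambda$. Consequently $X\in U$, and (2) has a solution.*

*Proof.* By (3), $\|\sum_t\hat x^j_t-P_jM\|_2=O(E_j\log T)$. For $l\ge1$,

$$P_l(\hat M-M)=\sum_{j\ge l}(P_j-P_{j+1})\Big(\sum_t\hat x^j_t-P_jM\Big).$$

Together with $\|M\|_2\le T=E_0$, this gives $\|\hat M-M\|_V=O(\log T)$.

An exit at least doubles the determinant of the corresponding $A_p$, which never exceeds $T^{4K}$. There are $O(1)$ lists, so there are $O(\log T)$ exits. A discovery increases $(\dim V_1,\dots,\dim V_i)$ lexicographically, so at most $(K+1)^i$ epochs separate consecutive exits.

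A landmark $e\in\mathcal L_p$ was measured with the current spaces $V_1,\dots,V_p$. Since the spaces are nested,

$$\|P_l(\hat M_e-M_e)\|_2=O(E_{\min(l,p)}\log T). \tag{6}$$

Also $\eta_pE_{\min(l,p)}\le\rho^{-3}E_l$ for $0\le l\le i$. Summing over the landmarks gives $\|\hat X-X\|_V=O(\log T)\le\lambda$.

Finally, $\theta=X+P_i(\hat X-X)+Z$ satisfies (2). ∎

The vertex check lets us rule out better actions that we have never seen.

**Lemma 5.** *Suppose that at the end of a block every vertex of $U$ is $V_p$-visible. Let $\theta$ be a $V_p$-visible vertex or leading forecast of that tier and block. Then, with $X$ evaluated at the end of the block,*

$$\langle u(\theta),X\rangle\ge h(X)-\tilde O(E_p).$$

*Proof.* Since $X\in U$ and $h$ is convex, some vertex $\theta'$ has $h(X)\le h(\theta')$. A block changes $X$ by $O(\sqrt T)\le E_m$. So $\theta$, $\theta'$ and $X$ are within $\tilde O(1)$ of one another in $\|\cdot\|_V$. Both $u(\theta)$ and $u(\theta')$ lie in $V_p$, and hence

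$$h(X)\le\langle u(\theta'),\theta'\rangle\le\langle u(\theta'),\theta\rangle+\tilde O(E_p)\le\langle u(\theta),\theta\rangle+\tilde O(E_p)\le\langle u(\theta),X\rangle+\tilde O(E_p).\qquad∎$$

The *gain* of a set of rounds is the sum of $\langle u(p_t)-u^*,x_t\rangle$ over those rounds. Fix a run of tier $i$, and truncate it at the end of any block. Let $B_e$ be the vector $B$ during epoch $e$, and put

$$g=\sum_ef(M_e),$$

summing over the epochs of the truncated run. Every block of an epoch except possibly the last is quiet.

**Lemma 6.** *The rounds of epoch $e$ in which tier $i$ leads have gain at least*

$$W_if(B_e+M_e)-2W_if(B_e)-\tilde O(R).$$

*Proof.* Dropping the last block changes both sides by $O(\sqrt T)$. If nothing remains, the claim follows from $f\ge0$. Otherwise let $M$ be the sum over the remaining blocks, all of which are quiet.

Each leading forecast $\theta$ in these blocks has $u(\theta)\in V_i$ and $P_i\theta=P_i(\hat X_t+Z_t)$. So $u(\theta)$ is a subgradient of $H$ at $\hat X_t+Z_t$, and almost surely it is the gradient. By (3) and (4), the gain is at least

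$$\omega\Big(\sum_t\langle\nabla\Phi(\hat X_t),x_t\rangle-\langle u^*,M\rangle\Big)-\tilde O(\sqrt T). \tag{7}$$

The laws of $Z$ and $Z+y$ have total variation distance at most $\|y\|_1/(\lambda E_i)$. Therefore

$$\Phi(z+y)-\Phi(z)\le\langle\nabla\Phi(z+y),y\rangle\le\langle\nabla\Phi(z),y\rangle+\frac{2\|y\|_1^2}{\lambda E_i}.$$

The increments of $P_i\hat X_t$ are the vectors $\hat x_t^i$, and (3) gives $\sum_t\|\hat x_t^i\|_1^2=\tilde O(T/w_i)=\tilde O(E_i^2)$. Summing over $t$ and using (5),

$$\sum_t\langle\nabla\Phi(\hat X_t),x_t\rangle\ge\Phi(\hat X_{\rm end})-\Phi(\hat X_{\rm start})-\tilde O(E_i).$$

By Lemma 4, $\Phi(\hat X)=H(X)\pm\tilde O(E_i)$ at all times. At the start, $H(B_e)\le h(B_e)$. At the end, Lemma 5 with $p=i$ gives $H(B_e+M)\ge h(B_e+M)-\tilde O(E_i)$. Thus (7) is at least

$$\omega\big(f(B_e+M)-f(B_e)-\tilde O(E_i)\big)-\tilde O(\sqrt T).$$

To finish, use $W_i\le\omega\le2W_i$ and $W_iE_i=\frac12\rho^{i+7}\le R$. ∎

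The next lemma is the main step. It charges the probes to the surplus.

**Lemma 7.** *In each epoch, each probe of tier $i$ has gain at least $-\tilde O(W_{i-1}g/\rho+R)$.*

*Proof.* Consider a level-$j$ probe $\theta$ in epoch $e$. Put $p=j-1$ and $\varphi=u(\theta)-u^*$. As before, we may drop the last block and assume that some quiet blocks remain. Let $M$ be their sum. By (3), the gain of the probe on them is $w_j\langle\varphi,M\rangle\pm\tilde O(\sqrt T)$.

*Step 1: control on the landmarks.* The probe was discovered at the end of some epoch $e_0$. It has not been discarded, so $V_1,\dots,V_p$ and $\mathcal L_p$ are the same in epochs $e_0$ and $e$. Because $j$ was chosen minimal, Lemma 5 applies and gives

$$\langle\varphi,B_{e_0}+M_{e_0}\rangle\ge-\tilde O(E_p).$$

The vector $B_{e_0}+M_{e_0}$ is a combination of epoch sums with coefficients in $[0,1]$. Each $s\in\mathcal L_p$ has coefficient $\eta_p$. Every epoch $s$ satisfies $\langle\varphi,M_s\rangle\le f(M_s)$. Isolating one landmark therefore yields

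$$|\langle\varphi,M_s\rangle|\le\frac{g+\tilde O(E_p)}{\eta_p}\qquad(s\in\mathcal L_p). \tag{8}$$

*Step 2: a visible substitute for $u^*$.* Let $\theta'$ be a vertex checked after the last retained block, and put $\varphi'=u(\theta')-u^*$. Lemma 5 gives $\langle\varphi',B_e+M\rangle\ge-\tilde O(E_i)$. The same bound holds with $M_e$ in place of $M$, since they differ by one block. Hence (8) also holds for $\varphi'$. Moreover,

$$\langle\varphi',M\rangle\ge-f(B_e)-\tilde O(E_i)\ge-g-\tilde O(E_i). \tag{9}$$

*Step 3: transfer to the current epoch.* The vector $z=\varphi-\varphi'=u(\theta)-u(\theta')$ lies in $V_p$. No exit occurred after the last retained block, so

$$|\langle z,\hat M\rangle|\le(z^\top A_pz)^{1/2}\le\|z\|_2+\sum_{s\in\mathcal L_p}|\langle z,\hat M_s\rangle| .$$

Since $z\in V_p$, Lemma 4 and (6) allow us to remove the hats at a cost of $\tilde O(E_p)$. Combining this with (8) and (9),

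$$\langle\varphi,M\rangle\ge-\tilde O\Big(\frac{g+E_p}{\eta_p}\Big).$$

Finally, the parameters satisfy

$$\frac{w_j}{\eta_p}=\frac{\rho^4T}{E_jE_i}\le\rho^4w_i=\frac{2W_{i-1}}\rho,\qquad\quad \frac{w_jE_p}{\eta_p}=\rho^{i+5}\le R.\qquad∎$$

**Proposition 8.** *Truncate a run of tier $i$ at the end of any block, and let $L$ be its outcome sum. The rounds of this period that belong to tiers $1,\dots,i$ have total gain at least $W_if(L)-\tilde O(R)$.*

*Proof.* We use induction on $i$. For $i=0$, interpret a run as any interval of blocks. It owns no rounds, and $W_0f(L)\le2W_0T=\rho^7\le R$.

Let $i\ge1$, and let $N=O(\log T)$ be the number of epochs. Each epoch is a run of tier $i-1$. By induction, the lower tiers gain at least $W_{i-1}g-\tilde O(R)$ in total. By Lemma 7, the probes of tier $i$ gain at least $-\tilde O(W_{i-1}g/\rho+R)$.

It remains to add up Lemma 6. Put $\delta=N\rho^{-3}$. Since $\eta_p\le\rho^{-3}$, we have $\sum_ef(B_e)\le\delta g$. We can also write $\sum_eB_e=\sum_e\gamma_eM_e$ with $0\le\gamma_e\le\delta$. Then

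$$(1+\delta)L=\sum_e(B_e+M_e)+\sum_e(\delta-\gamma_e)M_e ,$$

and sublinearity gives $f(L)\le\sum_ef(B_e+M_e)+\delta g$. The leading rounds therefore gain at least $W_if(L)-3W_i\delta g-\tilde O(R)$.

Because $W_i\delta=NW_{i-1}/\rho$, the three contributions sum to at least

$$W_if(L)+W_{i-1}g\big(1-\tilde O(1/\rho)\big)-\tilde O(R).$$

The middle term is nonnegative for large $T$. ∎

*Proof of Theorem 3.* Apply Proposition 8 to the single run of tier $m$, and use $f\ge0$. The regret is $\tilde O(R)$. Choose $m$ so that $(m+7)/(2m+7)<1/2+\varepsilon$. ∎

**Remark.** The proof uses only that $x_t$ is determined before the randomization in round $t$, and (3) handles all comparators at once. Theorem 3 therefore also holds when outcomes are chosen adaptively from the history.

## 5 Forecasting with negative probabilities

The proof of Theorem 2 relies on $p\ge0$. Call $p\in\mathbb R^K$ a *signed forecast* if its entries sum to one. In this section the feedback map and the agent's best response are defined for all signed forecasts, and all constants are absolute.

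**Theorem 9.** *There is a forecaster issuing signed forecasts such that, for every feedback map, compatible agent and outcome sequence,*

$$\mathbb E[\mathsf{AgentReg}]=O(K\sqrt T\log^2T).$$

The forecaster follows a Gaussian-perturbed leader and enlarges the perturbation in poorly observed directions. It cannot compute the probability of making a given observation. It therefore reuses the previous block's forecasts, whose partitions it knows, and corrects for their age.

Put $\tau=\log T$, $n=\lfloor\sqrt T/(180\tau)\rfloor$ and $\delta=1/(12\tau)$. We may assume $\sqrt T\ge CK\tau^2$ for a large constant $C$, since otherwise the bound is trivial. Write $\|z\|_A=(z^\top Az)^{1/2}$.

### 5.1 Unnormalized forecasts and measurements

Let $\theta\in\mathbb R^K$ have coordinate sum $s$. Announcing $\theta$ will mean announcing $\theta/s$ if $s\ge1$, and $\theta+(1-s)\mathbf 1/K$ otherwise.

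Let $\bar u_a$ be the mean entry of $u_a$. Define $F(\theta)$ as the supremum, over actions $a$, of the affine functions

$$\langle u_a,\theta\rangle\qquad\text{and}\qquad\langle u_a,\theta\rangle+(1+\bar u_a)(1-s).$$

The agent's response attains this supremum, through the first function if $s\ge1$ and through the second otherwise. Let $v(\theta)$ be the slope of that function. It is a subgradient of $F$, is constant on the revealed cells, and has entries in $[-3,1]$. It is also entrywise at most the agent's true utility vector. All intercepts lie in $[0,2]$.

With $r(\theta)=v(\theta)-u^*$, the regret is thus at most $-\sum_t\langle r(\theta_t),x_t\rangle$.

Let $\mathcal Q(\theta)$ be the set of positive semidefinite matrices whose diagonal entries are at most $1$ and whose columns agree within each revealed cell. This set is convex and compact. After announcing $\theta$, the forecaster knows $\mathcal Q(\theta)$ and can compute $Qx_t$ for every $Q\in\mathcal Q(\theta)$. The set contains the unknown matrix $Q^*(\theta)=v(\theta)v(\theta)^\top/9$.

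The forecaster keeps a list of probes $(\theta,Q)$, and sets $G=I/T+\sum Q$, summing over the list. Call $\theta$ *novel* if some $Q\in\mathcal Q(\theta)$ has $\operatorname{tr}(G^{-1}Q)>1$. *Recording* $\theta$ appends such a pair, which at least doubles $\det G$. Hence there are never more than $O(K\tau)\le n$ probes.

### 5.2 The forecaster

**Algorithm 2: ForecastSigned.**

*Warm-up.* Announce each column of $G^{-1/2}$ and its negative. If one is novel, record it and repeat. Otherwise let $G_0=G$, and set $c=0$ and $\Gamma=G_0^{-1}$.

*Steps and blocks.* A step consists of three rounds. Three forecasts are drawn at its start and announced in uniformly random order. A block consists of $n$ steps and is either idle or active. The first block is idle. Let $\mu_b=N(c,\Gamma)$, evaluated at the start of block $b$.

In an idle block $b$, all forecasts are drawn independently from $\mu_b$, and one per step is designated a *scout*.

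In an active block $b$, the three forecasts are:

- a scout drawn from $\mu_b$;
- a uniformly random member $(\theta,Q)$ of the current *pool*, defined below;
- a draw from the normalized positive part of $3N(c,\Gamma)-\mu_{b-1}-\mu_b$.

If $x$ is the outcome in the pool member's round, add $\hat x=N\Lambda^{-1}Qx$ to $c$ after the step. Here $N\le2n$ is the size of the pool, and $\Lambda$ is defined with it.

*End of a block.* Let $\theta_1,\dots,\theta_n$ be the scouts, and let $\mathcal K=G+\sum_i\mathcal Q(\theta_i)$. Apply the first rule that fits.

1. If a scout is novel, record it. The next block is idle.

2. Suppose no $\Lambda'\in\mathcal K$ satisfies $\Lambda'\succeq Tn\Gamma^{-1}$. By the minimax theorem there is $P\succeq0$ with $\operatorname{tr}(\Gamma^{-1}P)=1$ and $\operatorname{tr}(\Lambda'P)\le Tn$ for all $\Lambda'\in\mathcal K$. *Inflate* $\Gamma$ to $\Gamma+\delta P$. The next block is idle.

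3. Otherwise let $\Lambda$ be the average of such a $\Lambda'$ and a maximizer of the determinant on $\mathcal K$. Write $\Lambda=G+\sum_iQ_i$ with $Q_i\in\mathcal Q(\theta_i)$. The pool consists of the pairs $(\theta_i,Q_i)$ and all probes. The next block is active.

### 5.3 Analysis

The warm-up is deterministic and lasts $O(K^2\tau)$ rounds. For each column $y$ of $G_0^{-1/2}$, neither $y$ nor $-y$ is novel. Hence $|\langle v(\pm y),y\rangle|\le3$ and $F(\pm y)\le5$. The intercepts are nonnegative, so every slope $v$ in the definition of $F$, including $u^*$, satisfies $|\langle v,y\rangle|\le5$. Consequently,

$$|\langle v,z\rangle|\le5\sqrt K\,\|z\|_{G_0}\qquad\text{for all }z. \tag{10}$$

Each inflation multiplies $\det(G_0\Gamma)$ by at least $1+\delta$, while $\operatorname{tr}(G_0\Gamma)\le T^3$ throughout. There are therefore $O(K\tau^2)$ inflations and $O(K\tau^2)$ idle blocks.

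For each block, define $\Lambda^*=G+\sum_iQ^*(\theta_i)\in\mathcal K$. Under rule 3,

$$\Lambda\succeq\tfrac12Tn\,\Gamma^{-1},\qquad\operatorname{tr}(\Lambda^{-1}\Lambda^*)\le2K. \tag{11}$$

The second inequality follows from the first-order condition for maximizing $\log\det$ on $\mathcal K$.

**Lemma 10.** *Let $\nu=N(c,\Gamma)$. Let $\nu'$ be either $N(c',\Gamma)$ with $\|c'-c\|_{\Gamma^{-1}}\le1/(10\sqrt\tau)$, or $N(c,\Gamma+sP)$ with $0\le s\le\delta$ and $P$ as in rule 2. Then $\nu'(S)\le\frac32\nu(S)+2T^{-4}$ for every event $S$.*

*Proof.* In the first case the density ratio is $\exp(a\xi+a^2/2)$, where $a=\|c'-c\|_{\Gamma^{-1}}$. In the second it is at most $\exp(\frac s2\sum_j\pi_j\xi_j^2)$, where the $\pi_j$ are the eigenvalues of $\Gamma^{-1}P$ and sum to one. Under $\nu'$, the variables $\xi$ and $\xi_j$ are standard normal. Both ratios are below $3/2$ unless one of these variables exceeds $3\sqrt\tau$ in absolute value. This has probability at most $2KT^{-9/2}\le2T^{-4}$. ∎

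Let $k=\lceil32\tau\rceil$. Call the interaction *regular* if both of the following hold in every block $b$.

- No pool member is played more than $10\tau$ times.
- If no scout is novel, then
$$\mu_b(\text{novel})\le4\tau/n,\qquad nD\preceq k\Lambda^*,\qquad\text{where }D=\mathbb E_{\mu_b}\big[Q^*\,\mathbf 1[\text{not novel}]\big]. \tag{12}$$

The interaction is regular with probability at least $1-T^{-2}$. Indeed, a given pool member is played $j$ or more times with probability at most $1/j!$. If $\mu_b(\text{novel})>4\tau/n$, all scouts avoid novelty with probability at most $T^{-4}$.

For the matrix inequality, note that a non-novel $\theta$ has $Q^*(\theta)\preceq G$. Put $A=nD+kG$. Apply matrix Chernoff to the $n$ matrices $Q^*(\theta_i)\mathbf 1[\text{not novel}]$ and $k$ copies of $G$, each transformed by $Y\mapsto kA^{-1/2}YA^{-1/2}$. Except with probability $KT^{-4}$, this gives $nD\preceq2\sum_iQ^*(\theta_i)+kG\preceq k\Lambda^*$.

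On a regular interaction, $c$ moves little within a block. If the pool members have been played $n_i$ times so far, Cauchy–Schwarz gives

$$\Big\|\sum\hat x\Big\|_\Lambda\le N\Big(\sum_in_i^2\Big)^{1/2}\le N\sqrt{10\tau n}.$$

By (11), $c$ stays within $1/(20\sqrt\tau)$ of its value at the start of the block, in the norm $\|\cdot\|_{\Gamma^{-1}}$. Lemma 10 therefore applies to any two centers occurring in an active block and its predecessor.

Our potential is

$$\Psi(c,\Gamma)=\mathbb E_{\theta\sim N(c,\Gamma)}\big[F(\theta)-\langle u^*,\theta\rangle\big]\ge0 .$$

Its gradient in $c$ is $\mathbb E\,r(\theta)$. By (10), its initial value is $O(K)$.

**Lemma 11.** *Suppose (12) holds for block $b$. Let $\nu=N(c',\Gamma')$ satisfy $\Gamma'\succeq\Gamma$ and $\nu(S)\le3\mu_b(S)+T^{-3}$ for all events $S$. Then, for every $z$,*

$$z^\top\nabla_c^2\Psi(c',\Gamma')z\le O(\tau/\sqrt n)\,\|z\|_{\Gamma^{-1}}\|z\|_{\Lambda^*}.$$

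*Proof.* Gaussian integration by parts shows that the left side equals

$$\|z\|_{\Gamma'^{-1}}\;\mathbb E_\nu\big[\langle v(\theta),z\rangle\,\xi\big]$$

for a standard normal variable $\xi$. Split according to whether $|\xi|\le3\sqrt\tau$, and use (10). The expectation is at most

$$9\sqrt\tau\;\mathbb E_{\mu_b}|\langle v,z\rangle|+O(T^{-2})\|z\|_{\Lambda^*}.$$

By (10), (12) and $K\tau\le n$,

$$\mathbb E_{\mu_b}|\langle v,z\rangle|\le3\|z\|_D+\frac{4\tau}n\cdot5\sqrt K\,\|z\|_{G_0}=O\big(\sqrt{\tau/n}\big)\|z\|_{\Lambda^*}.\qquad∎$$

*Proof of Theorem 9.* By (10), each inflation and each Taylor remainder below is $O(T)$ on every interaction. Irregular interactions therefore contribute $O(1)$ in expectation. Let $\bar x_t$ be the average of the three outcomes in step $t$.

*Inflations.* We have $\frac d{ds}\Psi(c,\Gamma+sP)=\frac12\operatorname{tr}(P\nabla_c^2\Psi)$. Two applications of Lemma 10 verify the hypothesis of Lemma 11. Decomposing $P$ into rank-one terms and applying Cauchy–Schwarz, an inflation raises $\Psi$ by at most

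$$O(\delta\tau/\sqrt n)\sqrt{\operatorname{tr}(\Gamma^{-1}P)\operatorname{tr}(\Lambda^*P)}=O(\sqrt T).$$

All inflations together cost $O(K\tau^2\sqrt T)$.

*Updates of $c$.* In an active step, conditionally on the past,

$$\mathbb E\,\hat x=\bar x_t-\Lambda^{-1}\bar x_t/T,\qquad\mathbb E\,\hat x\hat x^\top\preceq N\Lambda^{-1}.$$

The second bound uses $Qxx^\top Q\preceq Q$. By (10), the bias changes $\langle\nabla_c\Psi,\cdot\rangle$ by $O(\sqrt{K/T})$.

Apply Lemma 11 to the preceding block. The Taylor remainder of the update is at most $O(\tau/\sqrt n)\|\hat x\|_{\Gamma^{-1}}\|\hat x\|_{\Lambda^*}$. By Cauchy–Schwarz and (11), this has expectation at most

$$O(\tau/\sqrt n)\,N\sqrt{\frac{2K}{Tn}\cdot2K}=O(K\tau/\sqrt T).$$

Summing all changes of the nonnegative potential gives

$$\mathbb E\sum_{t\text{ active}}\langle\nabla_c\Psi(c_t,\Gamma_t),\bar x_t\rangle\ge-O(K\tau^2\sqrt T). \tag{13}$$

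*The agent's reward.* For a step $t$ in block $b\ge2$, let $\theta_1,\dots,\theta_n$ be the scouts of block $b-1$, and put

$$e_t=\Big\langle\frac1n\sum_ir(\theta_i)-\mathbb E_{\mu_{b-1}}r,\ \bar x_t\Big\rangle .$$

The outcomes and the block boundaries are fixed in advance, so $\mathbb Ee_t=0$. Also $|e_t|=O(1)$. Subtracting the idle steps from the sum over all steps gives

$$\Big|\mathbb E\sum_{t\text{ active}}e_t\Big|=O(K\tau^2n).$$

By Lemma 10, the signed measure defining the third forecast has negative mass at most $4T^{-4}$. The probes form an $O(K\tau/n)$ fraction of the pool. The conditional expectation of $\sum\langle r(\theta),x\rangle$ over the three rounds of an active step is therefore

$$3\langle\nabla_c\Psi(c_t,\Gamma_t),\bar x_t\rangle+e_t\pm O(K\tau/n).$$

The warm-up and the idle blocks cost $O(K^2\tau+K\tau^2n)$. Combining these bounds with (13), the expected regret is

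$$O\big(K\tau^2\sqrt T+K^2\tau+K\tau^2n+TK\tau/n\big)=O(K\sqrt T\log^2T).\qquad∎$$

**Question 1.** Can the factor $T^\varepsilon$ in Theorem 3 be replaced by a power of $\log T$, with a constant $2^{O(K)}$? Our constant is much larger than Theorem 2 requires.

**Question 2.** What is the optimal rate if the forecaster sees only the realized cell, and not the whole partition? The two models coincide when partitions have at most two cells.
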